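# A Sharp Limit on Transfer Theorems for Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi and Shenfeld bound the out-of-sample error of a mechanism by the sum of its in-sample error and its *posterior sensitivity*. We determine the tradeoff between these two quantities, including the leading constant. In the large-sample, small-error limit, every mechanism that answers $k$ adaptive linear queries to accuracy $\alpha$ from $n$ samples has posterior sensitivity $\epsilon$ satisfying
$$\alpha\,\epsilon\ \ge\ (1-o(1))\sqrt{\frac{\pi}{8}}\cdot\frac{\sqrt k}{n}.$$
This holds whether accuracy is measured on the sample or on the distribution. For each of the two notions we give an efficient mechanism that attains equality.

It follows that their general transfer theorem, applied to the best possible mechanism, certifies exactly $(1+o(1))\,\alpha^4n^2/(2\pi)$ queries at error $\alpha$. We also show that accurate mechanisms with post hoc generalization can answer exactly $(1+o(1))\,8\alpha^4n^2/\pi$ queries. Earlier upper and lower bounds for this quantity were an unbounded factor apart.

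## 1 Introduction

An analyst who chooses each question after seeing earlier answers can overfit a dataset, even if each question would have been harmless on its own. The standard defense is to perturb the answers. Its justification is a *transfer theorem*: if the answers are close to the sample values and reveal little about the sample, then they are close to the population values too [DFH+15a, BNS+16]. Up to logarithmic factors, this lets $n$ samples support $\alpha^4n^2$ queries at error $\alpha$.

Whether such a guarantee is useful depends on the factors that this expression hides. Jung et al. [JLN+20] reduced them substantially by dividing the argument in two. Sample accuracy keeps each answer near the *posterior mean* of its query. Differential privacy keeps the posterior mean near the population value, a property they call posterior sensitivity. Their general theorem adds the two errors. One can hope to improve the result by changing the noise, by using a stateful mechanism, or by bounding posterior sensitivity without going through privacy. How much can all of these gain together?

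We answer this question to first order. Put
$$\epsilon^*=\sqrt{\frac\pi8}\cdot\frac{\sqrt k}{n\alpha}.$$
We construct an analyst who moves the posterior mean of a query by $(1-o(1))\epsilon^*$ against every $\alpha$-accurate mechanism (Theorem 3.1). We then show that no analyst can do better against additive noise with a cosine-squared density on $[-\alpha,\alpha]$ (Theorem 4.1). When $\epsilon^*=O(\alpha)$, a corrected version of that mechanism attains the same bound while being accurate on the distribution (Theorem 4.4).

The same results hold for the gap between sample and population values, which is the quantity controlled by *post hoc generalization*. For a fixed confidence level, the consequences are as follows.

| Requirement | Largest number of queries |
|---|---|
| Error $\alpha$, certified by the general transfer theorem | $(1+o(1))\,\dfrac{\alpha^4n^2}{2\pi}$ |
| Error $\alpha$ and sample–population gap $\alpha$ | $(1+o(1))\,\dfrac{8\alpha^4n^2}{\pi}$ |

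For the second problem, the best earlier mechanisms we know of answer on the order of $\alpha^4n^2/\min\{\log k,\log(1/\alpha)\}$ queries [RRS+20, DK22]. The impossibility result of Nissim et al. gives $k=O(\alpha^4n^2\log(1/\alpha))$ [NSS+18, current arXiv version].

### 1.1 Proof Techniques

**Prior Work.** Lower bounds in this area come from fingerprinting codes [HU14, SU15]. The analyst asks random queries with a secret bias and scores each domain element by its correlation with the errors in the answers. One-time pads hide the query values outside the sample. The closest result to ours is that of Nissim et al. [NSS+18], who convert truncated scores into a final query that overfits. We keep this outline, and we use the exponential-family form of the fingerprinting identity [KMS22, LT25].

On the positive side, Dagan and Kur [DK22] showed that bounded noise improves the bounds obtained from [JLN+20]. Rogers et al. [RRS+20] analyzed the Gaussian mechanism through mutual information and compared the result numerically with an attack that adapts once.

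**Our Approach.** The mechanism can estimate the analyst's scores. It might therefore answer from sample points whose scores are already extreme, where further evidence has little effect on a bounded final query. We prevent this by planting the secret bias in a direction that changes every round. The direction is the derivative of the final query's expected value with respect to the current score. The fingerprinting identity then measures precisely the growth of the final query's bias. Scoring errors with a tangent function gives the factor $\pi$. A feedback rule tunes the scale of the score, so the analyst needs no knowledge of the mechanism.

For the upper bound, we reveal all but a block of the sample. We choose the block size so that the transcript carries a bounded amount of information about it. The interaction with this block is close to a Gaussian filtering problem, in which the posterior mean is a martingale. A pathwise bound on its quadratic variation shows that it cannot spread much further than a Brownian motion, however the queries adapt.

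### 1.2 Further Related Work

Gribelyuk et al. [GLL+26] recently showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples suffice when only distributional accuracy is required. Theorem 3.1 quantifies how much any such mechanism must let the analyst overfit. Section 4.2 uses a simple version of their estimator–corrector–learner scheme, with a holdout analyzed by description length [DFH+15b]. Lyu and Talwar [LT25] prove lower bounds for sample-accurate mechanisms on bounded domains.

The cosine-squared density is the classical minimizer of Fisher information on an interval; see [Bic81]. Potentials that solve the heat equation are familiar from boosting [Fre01]. Our preliminary information bounds follow [RZ16, XR17, FS18].

## 2 Preliminaries

Domains $\mathcal X$ are finite, and our upper bounds do not depend on their size. A mechanism $M$ receives $S\sim\mathcal P^n$ and returns answers $a_j$ to at most $k$ adaptively chosen queries $q_j:\mathcal X\to[0,1]$. It may be randomized, stateful and computationally unbounded. It does not know $\mathcal P$, but the analyst may.

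Write $q(S)$ for the sample mean of $q$ and $q(\mathcal P)$ for its population mean. Let $\Pi$ be the transcript, let $\mathcal Q_\Pi$ be the conditional law of $S$ given $\Pi$, and let $q(\mathcal Q_\Pi)=\mathbb E[q(S)\mid\Pi]$.

**Definition 2.1.** $M$ is *$(\alpha,\beta)$-sample accurate* if $\Pr[\max_j|a_j-q_j(S)|\ge\alpha]\le\beta$ for every $\mathcal P$ and every analyst. It is *$(\alpha,\beta)$-distributionally accurate* if the same holds with $q_j(\mathcal P)$ in place of $q_j(S)$.

**Definition 2.2.** Let
$$\mathrm{Shift}=\max_j|q_j(\mathcal Q_\Pi)-q_j(\mathcal P)|,\qquad \mathrm{Gap}=\max_j|q_j(S)-q_j(\mathcal P)|.$$
$M$ is *$(\epsilon,\delta)$-posterior sensitive* if $\Pr[\mathrm{Shift}\ge\epsilon]\le\delta$ for every $\mathcal P$ and every analyst. It is *$(\epsilon,\delta)$-post hoc generalizing* if the same holds for $\mathrm{Gap}$.

Note that $\mathrm{Shift}\le\mathbb E[\mathrm{Gap}\mid\Pi]$.

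**Theorem 2.1** ([JLN+20, Lemma 3.3 and Theorem 3.1]). *Let $M$ be $(\alpha,\beta)$-sample accurate and let $0<c<1$. Then $\Pr[\max_j|a_j-q_j(\mathcal Q_\Pi)|>\alpha+c]\le\beta/c$. If $M$ is also $(\epsilon,\delta)$-posterior sensitive, then it is $(\alpha+c+\epsilon,\ \beta/c+\delta)$-distributionally accurate.*

Limits are taken as $n\to\infty$, with $\alpha$ and $k$ depending on $n$. Sections 3 and 4 assume
$$\alpha\to0,\qquad\epsilon^*\to0,\qquad n\alpha^2\to\infty,\qquad \frac{n(\epsilon^*)^2}{\log 2k}\to\infty.\tag{1}$$
That is, both errors are small but exceed ordinary sampling error. These conditions imply $k\to\infty$ and $k=o(n^2)$. When $k=\Theta(\alpha^4n^2)$, they reduce to $\alpha\to0$ and $n\alpha^2\to\infty$.

For $B\subseteq[n]$, define $\mathbb G_B(q)=|B|^{-1/2}\sum_{i\in B}(q(S_i)-q(\mathcal P))$. For a fixed query, Hoeffding's lemma gives $\mathbb E\exp(\mathbb G_B(q)^2)\le\sqrt2$. The Donsker–Varadhan inequality therefore gives, for a random query $q$,
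$$\mathbb E\,\mathbb G_B(q)^2\le I(S_B;q)+1.\tag{2}$$
We also use a standard consequence of data processing. If an event $E$ has probability at most $p<1$ under the product of the marginals of $(X,Y)$, then under their joint law
$$\Pr[E]\le\frac{I(X;Y)+1}{\log(1/p)}.\tag{3}$$

## 3 A Lower Bound for Every Mechanism

**Theorem 3.1.** *Assume (1), fix $\eta\in(0,1)$, and let $\mathcal X=[n^4]\times\{\pm1\}^k$. Suppose $M$ is $(\alpha,\beta)$-sample accurate or $(\alpha,\beta)$-distributionally accurate on $\mathcal X$. Then there are a distribution $\mathcal P$ and a deterministic analyst for which*
$$\Pr[\mathrm{Gap}\ge(1-\eta)\epsilon^*]\ge1-\beta-o(1).$$
*The same holds with $\mathrm{Shift}$ in place of $\mathrm{Gap}$, provided in the sample-accurate case that $\beta\to0$.*

The proviso costs nothing in applications of Theorem 2.1, which is vacuous unless $\beta<c$.

### 3.1 The Analyst

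Fix constants $\zeta\in(0,1)$ and $K\ge1$, to be chosen from $\eta$. In this section, $O(\cdot)$ and $o(\cdot)$ may depend on these constants but not on $M$.

Let $\lambda=\pi/(2+4\zeta)$. Choose a bounded, nondecreasing $C^1$ function $s$ with bounded derivative such that $s(z)=\tan(\lambda z)$ for $|z|\le1+\zeta$. Write $\bar s=\sup|s|$, which depends only on $\zeta$. Then
$$s'(z)\ge\lambda(1+s(z)^2)-\lambda(1+\bar s^2)\,\mathbf 1[|z|>1+\zeta].\tag{4}$$
With $\Phi$ the standard normal distribution function, put
$$U(\tau,y)=\Phi\Big(\frac y{\sqrt{1+\zeta-\tau}}\Big),\qquad v_*=\partial_yU(0,0)=\frac1{\sqrt{2\pi(1+\zeta)}}.$$

Let $D=n^4$. Draw independent uniform keys $\kappa(j)\in\{\pm1\}^k$ for $j\in[D]$, and let $\mathcal P$ be uniform on the points $(j,\kappa(j))$. We regard functions of $j$ as functions on $\mathcal X$. Let $\ell=k-\lceil k^{2/3}\rceil-1$.

> **Algorithm 1: The analyst.** Start with $Y_0\equiv0$, $\tau_0=0$ and $\gamma_1=1$. For $t=1,\dots,\ell$:
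>
> 1. Set $v_t(j)=\partial_yU(\tau_{t-1},Y_{t-1}(j))$ and $c_t(\theta)=\frac12+\frac1{2D}\sum_j\tanh(\theta v_t(j))$.
> 2. Draw $\theta_t$ uniformly from $[-K\alpha,K\alpha]$. Draw independent signs $x_t(j)$ with means $\tanh(\theta_tv_t(j))$. Put $d_t(j)=x_t(j)-\tanh(\theta_tv_t(j))$.
> 3. Ask $q_t(j,y)=\frac12(1+x_t(j)\kappa_t(j)y_t)$ and receive $a_t$.
> 4. Set $z_t=(a_t-c_t(\theta_t))/\alpha$, $s_t=s(z_t)$ and $w_t=\gamma_ts_t/\sqrt\ell$.
> 5. Update $Y_t=Y_{t-1}+w_td_t$, $\ \tau_t=\tau_{t-1}+w_t^2$ and $\gamma_{t+1}=\gamma_t+\big(2-\gamma_t(1+s_t^2)\big)/\sqrt\ell$.
>
> After round $\ell$, ask the *checkpoint* queries $\sqrt\zeta\,v_t$ for all $t\le\ell$ with $t\equiv1\pmod{\lceil k^{1/3}\rceil}$. Finally, ask
> $$g=\frac12+\frac H{1+\zeta},\qquad\text{where } H=\sum_{t\le\ell}w_tv_td_t.$$

This makes at most $k$ queries. The next two lemmas show, among other things, that they are well defined for large $n$.

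Let $\mathcal I\subseteq[D]$ be the set of sampled indices. Let $\mathcal F_t$ be generated by $S$, the coins of $M$, and $\theta_u,x_u,\kappa_u$ for $u\le t$. The mechanism sees $q_t$ only through the products $x_t(j)\kappa_t(j)$. For $j\notin\mathcal I$, these products are independent uniform signs, even given $\mathcal F_{t-1}$, $\theta_t$ and $x_t$. Hence:

$(\star)$ *Given $\mathcal F_{t-1}$, the answer $a_t$ is a function of $(x_t(j))_{j\in\mathcal I}$ and of randomness independent of $(\theta_t,x_t)$.*

### 3.2 Analysis

The feedback rule for $\gamma_t$ fixes the total signal while capping the total variance.

**Lemma 3.2.** *For large $n$ and every sequence $s_t\in[-\bar s,\bar s]$, we have $\gamma_t\in[0,2]$,*
$$\frac1\ell\sum_t\gamma_t(1+s_t^2)=2+O(\ell^{-1/2}),\qquad\text{and}\qquad\tau_\ell\le1+O(\ell^{-1/2}).$$

*Proof.* The update preserves $[0,2]$ once $\sqrt\ell\ge1+\bar s^2$. Telescoping $\gamma_t$ gives the first identity. Telescoping $\gamma_t^2$ gives $\sum_t\gamma_t(2-\gamma_t(1+s_t^2))=O(\sqrt\ell)$. Therefore
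$$\ell\tau_\ell=\sum_t\gamma_t^2s_t^2=\sum_t(2\gamma_t-\gamma_t^2)+O(\sqrt\ell)\le\ell+O(\sqrt\ell).\qquad\square$$

**Lemma 3.3.** *For large $n$, all queries take values in $[0,1]$, and $\|v_{t+1}-v_t\|_\infty=O(\ell^{-1/2})$. Moreover,*
$$\mathbb E|H(\mathcal P)|=O(n^{-2})\qquad\text{and}\qquad\max_t\mathbb E|v_t(\mathcal P)-v_*|=o(1).$$

*Proof.* By Lemma 3.2, $\tau_t\le1+\zeta/2$. On this range, the derivatives of $U$ of each fixed order are bounded and $0\le\partial_yU\le1/\sqrt{\pi\zeta}$. This gives the validity of the checkpoint queries and the bound on $v_{t+1}-v_t$.

Both $F=U$ and $F=\partial_yU$ satisfy $\partial_\tau F+\frac12\partial_y^2F=0$. Also $d_t(j)^2=1+O(\alpha)$ and $w_t=O(\ell^{-1/2})$. Taylor's theorem therefore gives, for every $j$ and $t$,
$$F(\tau_t,Y_t(j))=F(0,0)+\sum_{u\le t}w_u\,\partial_yF(\tau_{u-1},Y_{u-1}(j))\,d_u(j)+O(\alpha+\ell^{-1/2}).\tag{5}$$
For $F=U$ and $t=\ell$, the sum is $H(j)$. So $|H|\le\frac12+o(1)$, and $g$ is a valid query.

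Now average the sum in (5) over $j\in[D]$. The indices in $\mathcal I$ contribute $O(n\sqrt\ell/D)=O(n^{-2})$. By $(\star)$, the variables $d_u(j)$ with $j\notin\mathcal I$ are independent and centered given $\mathcal F_{u-1}$, $\theta_u$ and $a_u$. Their contribution is thus a martingale with second moment $O(1/D)$. So the average has $L^1$ norm $O(n^{-2})$. Taking $F=U$ and $F=\partial_yU$ proves the two remaining claims. $\square$

Let $E$ be the event that $|z_t|>1+\zeta$ in at most $\ell/K$ rounds. The main lemma says that $g$ overfits whenever $E$ occurs. It assumes nothing about $M$.

**Lemma 3.4.** *The constants $\zeta$ and $K$ can be chosen so that, for every mechanism,*
$$\mathbb E\Big[\mathbf 1_E\,\big((1-\eta/2)\epsilon^*-g(S)+g(\mathcal P)\big)_+\Big]=o(\epsilon^*).$$

*Proof.* The sampled indices are distinct except with probability $O(n^{-2})=o(\epsilon^*)$. The integrand is bounded, so we may condition on their being distinct. Put $L_t=\sum_{j\in\mathcal I}v_t(j)d_t(j)$, so that $H(S)=\frac1n\sum_tw_tL_t$.

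Condition on $\mathcal F_{t-1}$ and let $W(\theta)=\mathbb E[w_t\mid\theta_t=\theta]$. By $(\star)$, the parameter $\theta$ enters $W$ only through $c_t(\theta)$ and through the law of $(x_t(j))_{j\in\mathcal I}$. The derivative of the log-likelihood of these signs is $L_t$. Hence
$$W'(\theta)=\mathbb E\Big[w_tL_t-\frac{\gamma_tc_t'(\theta)s'(z_t)}{\alpha\sqrt\ell}\ \Big|\ \theta_t=\theta\Big].$$
Since $|W|\le2\bar s/\sqrt\ell$, the average of $W'$ over $[-K\alpha,K\alpha]$ is at least $-2\bar s/(K\alpha\sqrt\ell)$. Thus
$$\Delta_t:=\frac{w_tL_t}n-\frac{\gamma_tc_t'(\theta_t)s'(z_t)}{n\alpha\sqrt\ell}\qquad\text{satisfies}\qquad\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\ge-\frac{2\bar s}{Kn\alpha\sqrt\ell}.$$

We have $\mathbb EL_t^2=O(n)$ and $n\alpha^2\to\infty$, so $\mathbb E\Delta_t^2=O(1/(n\ell))$. The martingale part of $\sum_t\Delta_t$ therefore has $L^2$ norm $O(n^{-1/2})=o(\epsilon^*)$. Next, $c_t'(\theta_t)=v_t(\mathcal P)/2+O(\alpha^2)$, which is within $o(1)$ of $v_*/2$ in $L^1$ by Lemma 3.3. Using that lemma once more for $H(\mathcal P)$, we obtain
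$$H(S)-H(\mathcal P)\ge\frac{\sqrt\ell}{n\alpha}\Big(\frac{v_*}{2\ell}\sum_t\gamma_ts'(z_t)-\frac{2\bar s}K\Big)-\mathrm{err},\qquad\mathbb E|\mathrm{err}|=o(\epsilon^*).$$

On $E$, inequality (4) and Lemma 3.2 show that the expression in parentheses is at least
$$\lambda v_*-\frac{\lambda v_*(1+\bar s^2)+2\bar s}K-o(1).$$
As $\zeta\to0$, we have $\lambda v_*/(1+\zeta)\to\frac\pi2\cdot\frac1{\sqrt{2\pi}}=\sqrt{\pi/8}$. Choose $\zeta$ small and then $K$ large, and use $\ell/k\to1$. $\square$

It remains to show that an accurate mechanism can avoid $E$ only by overfitting much more.

*Proof of Theorem 3.1.* Let $\omega$ consist of the keys and the analyst's coins. Each value of $\omega$ specifies a distribution and a deterministic analyst, for which $\mathcal Q_\Pi$ is the law of $S$ given $(\omega,\Pi)$. It suffices to prove the bounds on average over $\omega$.

By Lemma 3.4 and Markov's inequality,
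$$\Pr[E\text{ and }g(S)-g(\mathcal P)<(1-\eta)\epsilon^*]=o(1).\tag{6}$$
The event $E$ is determined by $(\omega,\Pi)$. By conditional Jensen, Lemma 3.4 and hence (6) also hold with $g(\mathcal Q_\Pi)$ in place of $g(S)$.

*Distributional accuracy.* When all answers are accurate, $|z_t|>1+\zeta$ forces $|q_t(\mathcal P)-c_t(\theta_t)|>\zeta\alpha$. By Chebyshev's inequality, the latter event has probability $O(1/(D\alpha^2))=o(1)$. Markov's inequality for the number of such rounds gives $\Pr[E]\ge1-\beta-o(1)$. Both conclusions follow.

*Sample accuracy.* Let $E'$ be the event that $|v_t(S)-v_t(\mathcal P)|>\zeta/(2K)$ at some checkpoint. Between checkpoints, $v_t$ changes by $O(k^{-1/6})$. So outside $E'$, we have $|v_t(S)-v_t(\mathcal P)|\le\zeta/K$ for all $t$. Now
$$q_t(S)-c_t(\theta_t)=\tfrac12d_t(S)+\tfrac12\theta_t\big(v_t(S)-v_t(\mathcal P)\big)+O(\alpha^3).$$
If $E'$ fails and all answers are accurate, then $|z_t|>1+\zeta$ forces $|d_t(S)|>\zeta\alpha/2$. The latter event has probability $O(1/(n\alpha^2))=o(1)$. Hence $\Pr[E\cup E']\ge1-\beta-o(1)$.

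On $E'$, $\mathrm{Gap}$ is at least the constant $c_0=\zeta^{3/2}/(2K)$, which exceeds $\epsilon^*$ for large $n$. Together with (6), this proves the claim for $\mathrm{Gap}$. If $\beta\to0$, Theorem 2.1 with $c=c_0/2$ gives $\mathrm{Shift}\ge\mathrm{Gap}-2\alpha-c_0/2$ with probability $1-o(1)$. So $\mathrm{Shift}$ also exceeds $\epsilon^*$ on $E'$, outside an event of probability $o(1)$. $\square$

## 4 Mechanisms That Meet the Bound

### 4.1 Sample Accuracy

Let $f(z)=\cos^2(\pi z/2)$ on $[-1,1]$, and $f=0$ elsewhere. The *cosine mechanism of width $\alpha$* answers $q$ with $q(S)+\alpha Z$, for a fresh $Z\sim f$. It is $(\alpha,0)$-sample accurate.

**Theorem 4.1.** *Assume (1). For the cosine mechanism of width $\alpha$, uniformly over domains, distributions and analysts,*
$$\mathbb E(\mathrm{Shift}-\epsilon^*)_+\le\mathbb E(\mathrm{Gap}-\epsilon^*)_+=o(\epsilon^*).$$

Put $\mu=\pi\sqrt k/(2n\alpha)$, so that $\epsilon^*=\mu/\sqrt{2\pi}$. We need two lemmas, both proved in Appendix A. The first gives the right order of magnitude and does not require (1).

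**Lemma 4.2.** *Suppose $\mu\le\sqrt k$, and let $B\subseteq[n]$. For any fixed values of the analyst's coins and of $S_{-B}$, the cosine mechanism satisfies $I(S_B;\Pi)\le256|B|\mu^2$.*

The second gives the constant on a single block.

**Lemma 4.3.** *Assume (1). Fix $N\ge1$ and $\delta\in(0,1)$, and let $|B|=m=\lfloor N/\mu^2\rfloor$. Let $g$ be a query chosen as a randomized function of $(\Pi,S_{-B})$. Then, uniformly over domains, distributions, analysts and $g$,*
$$\Pr\Big[\mathbb G_B(g)>\sqrt{N/2\pi}+L_\delta\Big]\le5\delta+o(1),\qquad\text{where }L_\delta=2+\sqrt{2\log(1/\delta)}.$$

*Proof of Theorem 4.1.* The first inequality is Jensen's. For the second, let $J\in[2k]$ index a query $g^*\in\{q_j,1-q_j\}_j$ with $g^*(S)-g^*(\mathcal P)=\mathrm{Gap}$. Fix $N$ and $\delta$. Divide $[n]$ into $b=\lfloor n/m\rfloor$ blocks $B_1,\dots,B_b$ of size $m$, and a smaller remainder.

The index $J$ depends on the whole sample, but only slightly on a typical block. Indeed, put
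$$\iota_i=I(S_{B_i};J\mid\Pi,S_{B_1},\dots,S_{B_{i-1}}).$$
The chain rule and (1) give $\frac1b\sum_i\iota_i\le(\log2k)/b=o(1)$. Resample $J$ from its conditional law given $\Pi$ and the blocks before $B_i$. By Pinsker's inequality, this changes the law of $(S_{B_i},\Pi,J)$ by at most $\sqrt{\iota_i/2}$ in total variation. Lemma 4.3 applies to the resampled query. So its conclusion holds for $g^*$ on average over $i$.

Lemma 4.2 and (2) give $\mathbb E\,\mathbb G_{B_i}(g^*)^2\le256N+\iota_i+1$. By Cauchy–Schwarz,
$$\frac1b\sum_i\mathbb E\Big(\mathbb G_{B_i}(g^*)-\sqrt{N/2\pi}\Big)_+\le L_\delta+\sqrt{5\delta\cdot257N}+o(1).$$
Now $\mathrm{Gap}$ equals $\frac{\sqrt m}n\sum_i\mathbb G_{B_i}(g^*)$ plus the contribution of the remainder. By Lemma 4.2 and (2), that contribution has $L^1$ norm at most $\frac{\sqrt m}n\sqrt{257N+\log2k}=o(\mu)$. Since $b\sqrt m/n\le m^{-1/2}=(1+o(1))\mu/\sqrt N$, we conclude that
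$$\limsup\frac{\mathbb E(\mathrm{Gap}-\epsilon^*)_+}\mu\le\frac{L_\delta}{\sqrt N}+36\sqrt\delta.$$
Let $N\to\infty$, and then let $\delta\to0$. $\square$

### 4.2 Distributional Accuracy

The triangle inequality bounds the distributional error of the cosine mechanism by about $\alpha+\epsilon^*$. The second term can be removed at no first-order cost.

**Theorem 4.4.** *Assume (1) and $\epsilon^*=O(\alpha)$, and fix $\zeta>0$. There is a mechanism that is $((1+6\zeta)\alpha,\ \zeta+o(1))$-distributionally accurate and satisfies the conclusion of Theorem 4.1.*

*Proof.* Let $\tau=\zeta\alpha$, and let $R$ be a large integer constant. Split $S$ into parts $S^0,S^1,S^2$ of sizes
$$n_1=\lceil\sqrt{k/\alpha}\rceil,\qquad n_2=\lceil\sqrt{n\log k}/\alpha\rceil,\qquad n_0=n-n_1-n_2.$$
The hypotheses give $n_1/n=o(\epsilon^*)$, $n_2=o(n)$ and $(\log k)/n_2=o(\alpha^2)$.

The mechanism maintains a function $r:\mathcal X\to\mathbb R$, initially zero. On a query $q$, it draws fresh $Z,Z'\sim f$ and forms the candidate
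$$a=\big(q(S^0)+\alpha Z\big)-\big((qr)(S^1)+\tau Z'\big).$$
If $|a-q(S^2)|>\alpha+4\tau$ and fewer than $R$ corrections have been made, it makes a *correction*. This means that it sets $r\leftarrow r+\sigma\tau q$, where $\sigma=\operatorname{sign}(a-q(S^2))$, and forms a new candidate. Otherwise it releases $a$. There are at most $k+R$ candidates in total, and $|r|\le R\tau$ throughout.

We consider each part of the sample in turn, treating the other parts as coins of an analyst.

- The part $S^0$ is accessed only through a cosine mechanism of width $\alpha$. Theorem 4.1 applies with parameters $(n_0,k+R)$, which changes $\epsilon^*$ by a factor $1+o(1)$.
- The part $S^1$ is accessed only through a cosine mechanism of width $1/(2R)$, on the queries $\frac12+qr/(2R\tau)$. Apply Lemma 4.2 and (2) to the worst of these queries, whose index has entropy at most $\log(k+R)$. Its gap has second moment $O(\alpha+(\log k)/n_1)=o(1)$.
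- The part $S^2$ affects only the times and signs of the corrections. So all queries lie in a family of size $k^{O(R)}$ that is independent of $S^2$. Their largest gap on $S^2$ has expectation $O(\sqrt{(\log k)/n_2})$.

The parts $S^1$ and $S^2$ contribute at most $n_1/n+O(\sqrt{(\log k)/n})=o(\epsilon^*)$ to the gap on $S$, in expectation. This proves the conclusion of Theorem 4.1.

The last two items also show that, with probability $1-o(1)$, every candidate satisfies
$$|(qr)(S^1)-(qr)(\mathcal P)|\le\tau\qquad\text{and}\qquad|q(S^2)-q(\mathcal P)|\le\tau.$$
Work on this event. If fewer than $R$ corrections occur, every answer is within $\alpha+5\tau$ of $q(\mathcal P)$. At each correction, $\sigma\big(q(S^0)-q(\mathcal P)-(qr)(\mathcal P)\big)\ge\tau$. So each correction increases
$$\Psi(r)=r(S^0)-r(\mathcal P)-\tfrac12(r^2)(\mathcal P)$$
by at least $\tau^2/2$, and $R$ corrections force $\Psi(r)\ge R\tau^2/2$.

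For a fixed $r$ with $|r|\le R\tau\le1$, the inequality $e^x\le1+x+x^2/2+|x|^3$ gives $\mathbb E e^{n_0\Psi(r)}\le e^{n_0R^3\tau^3}$. Hence $\Pr[\Psi(r)\ge R\tau^2/2]\le e^{-n_0R\tau^2/4}$ for large $n$. For the final $r$, Lemma 4.2 gives $I(S^0;r)\le Cn_0\alpha^2$ for large $n$, with $C$ independent of $R$. By (3), the probability of $R$ corrections is at most $4C/(R\zeta^2)+o(1)$. Take $R\ge4C/\zeta^3$. $\square$

## 5 Applications: How Many Queries Can Be Certified

Say that *Theorem 2.1 certifies $k$ queries at $(\alpha,\beta)$* if, on every finite domain, some mechanism for $k$ queries is $(\alpha_0,\beta_0)$-sample accurate and $(\epsilon,\delta)$-posterior sensitive, where $\alpha_0+c+\epsilon\le\alpha$ and $\beta_0/c+\delta\le\beta$ for some $c>0$.

**Corollary 5.1.** *Fix $\beta\in(0,1)$, and let $\alpha\to0$ with $n\alpha^2\to\infty$. The largest number of queries that Theorem 2.1 certifies at $(\alpha,\beta)$ is $(1+o(1))\,\alpha^4n^2/(2\pi)$.*

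*Proof.* By monotonicity in $k$, it suffices to consider $k\sim\rho^2\alpha^4n^2/(2\pi)$ for a constant $\rho\ne1$. At accuracy $\alpha_0=\Theta(\alpha)$, condition (1) holds and $\epsilon^*\sim\rho\alpha^2/(4\alpha_0)$.

If $\rho<1$, use the cosine mechanism of width $\alpha/2$. It has $\beta_0=0$. By Theorem 4.1 and Markov's inequality, it is $((1+\rho)\alpha/4,\,o(1))$-posterior sensitive. Take $c=(1-\rho)\alpha/4$.

If $\rho>1$, suppose a certificate exists. Then $\beta_0\le c\to0$ and $\delta\le\beta<1$. Apply Theorem 3.1 at accuracy $\max\{\alpha_0,\alpha/4\}$. If $\alpha_0\le\alpha/4$, it gives $\epsilon\ge(\rho-o(1))\alpha$. Otherwise it gives
$$\alpha_0+\epsilon\ge\alpha_0+\frac{(\rho-o(1))\alpha^2}{4\alpha_0}\ge(\sqrt\rho-o(1))\alpha.$$
Both conclusions contradict $\alpha_0+\epsilon\le\alpha$. $\square$

**Corollary 5.2.** *Fix $\beta,\delta>0$ with $\beta+\delta<1$, and let $\alpha\to0$ with $n\alpha^2\to\infty$. The largest $k$ for which every finite domain admits an $(\alpha,\beta)$-distributionally accurate, $(\alpha,\delta)$-post hoc generalizing mechanism is $(1+o(1))\,8\alpha^4n^2/\pi$. The same holds with posterior sensitivity in place of post hoc generalization.*

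*Proof.* Let $k\sim8\rho^2\alpha^4n^2/\pi$, so that $\epsilon^*\sim\rho\alpha$. Theorem 3.1 excludes $\rho>1$. If $\rho<1$, apply Theorem 4.4 at width $\sqrt\rho\,\alpha$ with $\zeta$ small. At that width, $\epsilon^*\sim\sqrt\rho\,\alpha<\alpha$. $\square$

## 6 Discussion

The best possible use of the general transfer theorem divides the error equally between its two terms and adds independent cosine-squared noise. Stateful mechanisms, unequal weighting of the sample and other stability notions cannot improve the leading constant. Adding the two errors has its own cost: by Corollary 5.2, sixteen times as many queries can be answered at error $\alpha$ while keeping posterior sensitivity below $\alpha$.

Two questions remain. First, our results are asymptotic, and the proofs do not give useful values for the $o(1)$ terms at moderate $n$. Second, one can ask for accuracy $\alpha$ on the sample and on the distribution at once. This forces $\mathrm{Gap}\le2\alpha$ whenever both guarantees hold. For fixed $\beta\in(0,1/3)$, our theorems place the largest $k$ between $(\frac1{2\pi}-o(1))\alpha^4n^2$ and $(\frac{32}\pi+o(1))\alpha^4n^2$. We have not determined that constant.

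## A Details from Section 4.1

Write $f_h(z)=f(z-h/\pi)$. On $(-1,1)$, let $\xi(z)=\tan(\pi z/2)$. Under $f$, the function $\xi$ has mean $0$ and variance $1$. Since $\sqrt f$ is $(\pi/2)$-Lipschitz with compact support, dominated convergence gives
$$\sqrt{f_h}=\sqrt f\,(1+h\xi/2)+o(|h|)\quad\text{in }L^2(\mathbb R),\text{ as }h\to0.\tag{7}$$

### A.1 The Information Bound

*Proof of Lemma 4.2.* The chain rule and the independence of the sample points give $I(S_B;\Pi)\le\sum_{i\in B}I(S_i;\Pi\mid S_{-i})$. Fix $S_{-i}$ and the past. After a known affine change, the next answer has density $f_h$, where $h$ depends on $S_i$ and $|h|\le h_0:=\pi/(2n\alpha)\le1$.

Let $u=\sup_{|h|\le h_0}\sqrt{f_h}$, and let $p=u^2/\|u\|_2^2$. We have $0\le u-\sqrt{f_h}\le h_0$, and both functions vanish outside $[-2,2]$. Hence $\|\sqrt p-\sqrt{f_h}\|_2\le4h_0$ and $\sqrt{f_h}\le3\sqrt p$. It follows that
$$\mathrm{KL}(f_h\,\|\,p)\le\int\frac{(f_h-p)^2}p\le16\,\|\sqrt{f_h}-\sqrt p\|_2^2\le256h_0^2.$$
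Each round therefore contributes at most $256h_0^2$ to $I(S_i;\Pi\mid S_{-i})$. Finally, $kh_0^2=\mu^2$. $\square$

### A.2 Simulating the Noise with Brownian Motion

**Lemma A.1.** *For every $\delta'>0$ there are $h_1>0$, a stopping time $T$ for a continuous path $V$, and a randomized output $y$ computed from $V_T$, with the following properties. If $V$ is a standard Brownian motion, then $\mathbb ET<1$. If $V$ has constant drift $h$, then $T$ is almost surely finite, and for $|h|\le h_1$ the density $\tilde f_h$ of $y$ satisfies $\|\tilde f_h^{1/2}-f_h^{1/2}\|_2\le\delta'|h|$.*

*Proof.* Let $\xi^\circ$ be the conditional expectation of $\xi$ on a finite partition of $(-1,1)$, chosen so that $\|\xi^\circ-\xi\|_{L^2(f)}\le\delta'$. Its law is centered and finitely supported, with variance strictly less than $1$. Skorokhod embedding gives a stopping time $T$, no later than the exit time of a fixed bounded interval, such that $V_T$ has this law and $\mathbb ET<1$ under zero drift. Draw $y$ from $f$ conditioned on $\xi^\circ(y)=V_T$.

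Write $\mathbb E_0$ for expectation under zero drift. By Girsanov's theorem,
$$\tilde f_h(y)=f(y)\,e^{h\xi^\circ(y)}\,\mathbb E_0\big[e^{-h^2T/2}\mid V_T=\xi^\circ(y)\big]=f(y)\big(1+h\xi^\circ(y)+O(h^2)\big).$$
The error is uniform in $y$, because $\xi^\circ$ takes finitely many values. Comparing with (7) bounds the distance by $\delta'|h|/2+o(|h|)$. $\square$

### A.3 The Gaussian Problem

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\mathcal P)$. Let $G$ be a standard Gaussian vector in $\mathcal H$, and write $G(\psi)=\langle G,\psi\rangle$. An observer sees
$$dV_u=G(\psi_u)\,du+dW_u,\qquad 0\le u\le k,$$
where $W$ is an independent Brownian motion. The observer chooses $\psi_u\in\mathcal H$ predictably, and the values of each $\psi_u$ lie in an interval of length $2\sqrt{N/k}$. In particular, $\psi_u$ has variance at most $N/k$ under *every* distribution on the support of $\mathcal P$. Put $\Lambda_u=\int_0^u\psi\,dV$.

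**Lemma A.2.** *There is $R_0=R_0(N,\delta)$ with the following property. For every query $g$ chosen by the observer at time $k$, with probability at least $1-3\delta$,*
$$G(g-g(\mathcal P))\le\sqrt{N/2\pi}+L_\delta-1,\qquad|G(\Lambda_k)|\le R_0,\qquad\int_0^kG(\psi_u)^2du\le R_0.$$

*Proof.* Condition on any coins of the observer. Put $A_u=\int_0^u\psi\otimes\psi$ and $C_u=(\mathrm{Id}+A_u)^{-1}$. By Bayes' rule, the posterior of $G$ at time $u$ is Gaussian with mean $r_u=C_u\Lambda_u$ and covariance $C_u$. The innovation $\widehat W_u=V_u-\int_0^u\langle\psi,r\rangle$ is a Brownian motion in the observer's filtration. With $\phi_u=C_u\psi_u$, differentiation gives the Kalman–Bucy equations
$$dr_u=\phi_u\,d\widehat W_u,\qquad\int_0^k\phi_u\otimes\phi_u\,du=\mathrm{Id}-C_k\preceq\mathrm{Id}.\tag{8}$$

*Quadratic variation.* Let $\nu(x)=\int_0^k\phi_u(x)^2du$. We claim that, on every path,
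$$\mathbb E_{x\sim\mathcal P}(\nu(x)-N)_+\le1.\tag{9}$$
Let $e_x\in\mathcal H$ represent evaluation at $x$. Diagonalizing $A_k$ shows that, for every $h\in\mathcal H$,
$$\nu(x)=\langle e_x,A_k(\mathrm{Id}+A_k)^{-1}e_x\rangle\le\langle e_x-h,A_k(e_x-h)\rangle+\|h\|^2.$$
Let $\mathcal Y=\{\nu>N\}$. If $\mathcal P(\mathcal Y)>0$, take $h=\mathbf 1_{\mathcal Y}/\mathcal P(\mathcal Y)-1$. Then $\langle\psi_u,e_x-h\rangle=\psi_u(x)-\mathbb E_{\mathcal P}[\psi_u\mid\mathcal Y]$. Averaging over $x\in\mathcal Y$ gives
$$\mathbb E_{\mathcal P}[\nu\mid\mathcal Y]\le\int_0^k\operatorname{Var}_{\mathcal P}(\psi_u\mid\mathcal Y)\,du+\frac1{\mathcal P(\mathcal Y)}\le N+\frac1{\mathcal P(\mathcal Y)},$$
which is (9).

*The posterior mean.* Let $E$ be an observable event of probability $p>0$. We use Föllmer's entropy form of Girsanov's theorem (see [Léo12]). It says that under $\Pr[\cdot\mid E]$ we can write $d\widehat W=dW'+b_u\,du$, where $W'$ is a Brownian motion in the same filtration and $\mathbb E[\int b_u^2du\mid E]\le2\log(1/p)$.

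By (8), the drift term $\int\phi_ub_u\,du$ has $L^2(\mathcal P)$ norm at most $(\int b_u^2du)^{1/2}$. For each $x$, the martingale term $\int\phi_u(x)\,dW'_u$ is a Brownian motion evaluated at the bounded stopping time $\nu(x)$. Split it at time $\nu(x)\wedge N$. Optional stopping bounds its expected absolute value by
$$\sqrt{2N/\pi}+\mathbb E[(\nu(x)-N)_+\mid E]^{1/2}.$$
Averaging over $x$ and using (9), we get
$$\mathbb E\big[\|r_k\|_{L^1(\mathcal P)}\mid E\big]\le\sqrt{2N/\pi}+1+\sqrt{2\log(1/p)}.$$
Take $E$ to be the event $\|r_k\|_{L^1(\mathcal P)}>\sqrt{2N/\pi}+1+\sqrt{2\log(1/\delta)}$. The last inequality then forces $p\le\delta$.

Given the observations, $G(g-g(\mathcal P))$ is Gaussian with mean $\langle r_k,g-\frac12\rangle\le\frac12\|r_k\|_{L^1(\mathcal P)}$ and variance at most $\frac14$. It exceeds its mean by $\frac12\sqrt{2\log(1/\delta)}$ with probability at most $\delta$. So the first assertion fails with probability at most $2\delta$.

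*The other two assertions.* We have $\mathbb E\|r_u\|^2=\mathbb E\int_0^u\|\phi\|^2\le N$. Hence $\mathbb E\,G(\psi_u)^2\le(N/k)(N+1)$. Also $G(\Lambda_k)=\int G(\psi_u)^2du+\int G(\psi_u)\,dW_u$. Markov's inequality and the Itô isometry now give a suitable $R_0$. $\square$

### A.4 Reduction to the Gaussian Problem

*Proof of Lemma 4.3.* Fix $S_{-B}$ and all coins used to choose the queries and $g$. Write $\mathbb G=\mathbb G_B$. After a known affine change, the $t$-th answer $y_t$ has conditional density $f_{h_t}$, where
$$h_t=\mathbb G(\psi^{(t)}),\qquad\psi^{(t)}=\frac{\pi\sqrt m}{n\alpha}\big(q_t-q_t(\mathcal P)\big).$$
The values of $\psi^{(t)}$ lie in an interval of length $2\sqrt{m\mu^2/k}\le2\sqrt{N/k}$.

*Step 1: replacing the noise.* Choose $R_1>2N$ with $(256N+1)/\log(R_1/2N)\le\delta$. Apply Lemma A.1 with $\delta'=\delta/\sqrt{R_1}$. Call round $t$ *bad* if $|h_t|>h_1$ or $\sum_{u\le t}h_u^2>R_1$.

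If $S_B$ were independent of the transcript, the inequalities of Markov and Hoeffding would bound the probability of any bad round by
$$N/R_1+2k\,e^{-h_1^2k/(2N)},$$
which is at most $2N/R_1$ for large $n$. By Lemma 4.2 and (3), the actual probability is at most $\delta$.

Compare the actual interaction with one that uses $\tilde f_{h_t}$ in place of $f_{h_t}$. Stop both just before the first bad round. Each completed round has Hellinger affinity at least $1-\delta'^2h_t^2/2$. By backward induction, the two stopped records, including $S_B$, have affinity at least $1-\delta'^2R_1/2$. Their total variation distance is thus at most $\delta$. So the distance between the full records is at most $2\delta$.

Realize the second interaction in continuous time as
$$dV_u=\mathbb G(\psi_u)\,du+dW_u.$$
Here $\psi_u=\psi^{(t)}$ during round $t$, and Lemma A.1 is applied to the increments of $V$ in each round. Set $\psi_u=0$ after the last round. If the rounds have not finished by time $k$, *abort* and set $g=0$. Under zero drift, the durations of the rounds are i.i.d. with a fixed mean less than $1$. So an abort has probability $o(1)$ under zero drift.

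*Step 2: replacing the sample.* For $\Gamma\in\{\mathbb G,G\}$, consider this experiment with drift $\Gamma(\psi_u)$. Given $\Gamma$, its density with respect to the zero-drift experiment is
$$\exp\Big(\Gamma(\Lambda_k)-\frac12\int_0^k\Gamma(\psi_u)^2du\Big).\tag{10}$$
For a fixed path and fixed auxiliary coins, define
$$\Xi(x)=\big(g(x)-g(\mathcal P),\ \Lambda_k(x),\ (\psi_u(x))_{u\le k}\big)\in\mathbb R\times\mathbb R\times L^2[0,k].$$
Applying $\Gamma$ coordinatewise, $\mathbb G(\Xi)$ is a normalized sum of $m$ i.i.d. centered vectors, and $G(\Xi)$ is Gaussian with the same covariance.

Let $t_0=\sqrt{N/2\pi}+L_\delta$. Choose smooth functions $\chi_1,\chi_2:\mathbb R\to[0,1]$ as follows. The function $\chi_1$ equals $1$ below $t_0-1$ and $0$ above $t_0$. The function $\chi_2$ has compact support and equals $1$ on $[-R_0,R_0]$. Put
$$F(x_1,x_2,x_3)=\chi_1(x_1)\,\chi_2(x_2)\,\chi_2(\|x_3\|^2)\,e^{x_2-\|x_3\|^2/2}.$$
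Then $F$ and its first three Fréchet derivatives are bounded in terms of $N$ and $\delta$ alone.

Replace the $m$ summands by Gaussians one at a time, as in Lindeberg's proof of the central limit theorem. The first- and second-order Taylor terms cancel, leaving
$$|\mathbb EF(\mathbb G(\Xi))-\mathbb EF(G(\Xi))|\le C_{N,\delta}\,m^{-1/2}\,\mathbb E_{x\sim\mathcal P}\|\Xi(x)\|^3.$$
Since $\int_0^k\psi_u(x)^2du\le4N$, the Burkholder–Davis–Gundy inequality bounds $\mathbb E_0\|\Xi(x)\|^3$ in terms of $N$. Also $m\to\infty$. So the right side is $o(1)$ on average over the zero-drift experiment.

In the following display, $\mathbb E_0$ also averages over an independent $\mathbb G$ or $G$. Using (10), the boundedness of $F$, and Lemma A.2, we obtain
$$\begin{aligned}
\Pr_{\mathbb G}[\text{no abort and }\mathbb G(g)\le t_0]&\ge\mathbb E_0\big[\mathbf 1_{\text{no abort}}\,F(\mathbb G(\Xi))\big]\\
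&\ge\mathbb E_0\,F(G(\Xi))-o(1)\\
&\ge1-3\delta-o(1).
\end{aligned}$$
Adding the error $2\delta$ from Step 1 proves the lemma. None of the estimates depends on the domain, the distribution, the analyst or $g$. $\square$
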